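# The Price of Stability in Cross-Fit Evaluation of Black-Box Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Lei (2026) test whether a black-box classifier is within tolerance $\delta$ of the truth by training a distinguisher and evaluating a rank-sum statistic. To recover the power lost to sample splitting, they cross-fit the statistic under a sub-Weibull stability assumption. We show that this assumption can cost polynomially more than splitting does.

Suppose the features are uniform on $[0,1]^d$, the class probabilities are bounded below, and the classifier's error is $s$-Hölder. Among all distinguishers that satisfy their assumption throughout this model, we find the smallest detectable excess over the tolerance, with no logarithmic gap, for every $\delta$ below a constant. It is $n^{-s/(2s+d)}$ at $\delta=0$ and $n^{-s/(2s+2d)}$ at fixed $\delta>0$. Sample splitting is polynomially better at every such tolerance. At $\delta=0$, the lower bound persists for almost all alternatives under an explicit prior, even if the assumption is imposed only at the true distribution. We also find the sharp rates under mean-square stability at level $\gamma/\sqrt n$, where $n^{-1/2}\le\gamma\to0$. The upper bounds use auxiliary randomization and known smoothness.

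## 1 Introduction

A probabilistic classifier $\hat\eta$ is an estimate of the conditional law $\eta$ of a label given features. Chen and Lei (2026) evaluate it by pairing each holdout label with a synthetic label drawn from $\hat\eta$. A second classifier, the distinguisher, is trained to tell the two kinds of label apart. Its area under the ROC curve (AUC), minus $1/2$, is a lower bound for the Neyman–Pearson separation $\rho$ between the two distributions. A rank-sum estimate of the AUC therefore gives a test of $H_0:\rho\le\delta$.

They give two versions of the test. The sample-split version is valid for essentially any distinguisher. The cross-fit version uses all the data for evaluation, and its theory requires that replacing one of $m$ training points changes the fitted score by a sub-Weibull amount of scale $m^{-1/2}(\log m)^{-\beta}$. They regard this as mean-square stability up to logarithmic factors. Their power result is stated in terms of the accuracy of the distinguisher, and leaves open how accurate a stable distinguisher can be.

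We determine how powerful the cross-fit test can be under this assumption. The table gives the smallest gap $\rho-\delta$ that can be detected uniformly over an $s$-Hölder model with uniform features on $[0,1]^d$ and class probabilities bounded below. It is displayed for $s\ge d/4$. Section 3 covers all $s>0$ and all intermediate tolerances.

| Test | $\delta=0$ | Small fixed $\delta>0$ |
|---|---|---|
| Cross-fit, Chen and Lei's assumption (sharp) | $n^{-s/(2s+d)}$ | $n^{-s/(2s+2d)}$ |
| Cross-fit, mean-square stability $\gamma/\sqrt m$ (sharp) | $(\gamma n)^{-2s/(4s+d)}$ | $(\gamma^2n)^{-s/(2s+d)}$ |
| Sample split (attained) | $n^{-2s/(4s+d)}$ | $n^{-s/(2s+d)}$ |

In the first two rows, stability and Chen and Lei's non-degeneracy conditions are required throughout the model. Three consequences stand out.

1. Their assumption forces the exact null to be tested at the nonparametric *estimation* rate.
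2. At a fixed tolerance, splitting about $n^{(2s+d)/(2s+2d)}$ observations matches the best cross-fit test that satisfies the assumption with $n$ observations. When $d\gg s$, this is roughly $\sqrt n$.
3. Sub-Weibull and mean-square stability differ polynomially in the power they permit. Mean-square stability still has a cost, since the effective sample size is $\gamma n$ or $\gamma^2n$, and the usual normal approximation assumes $\gamma\to0$.

The mechanism is as follows. Let the classifier's error have an independent random sign on each of $J$ small cubes. A training point is informative about an evaluation point only when both lie in the same cube, which has probability about $1/J$. A useful distinguisher must react strongly on this rare event. A second-moment condition allows that, whereas a sub-Weibull condition limits the reaction to $O(n^{-1/2})$.

### Related Work

**Stability and accuracy.** The closest work is Chakraborty, Luo and Barber (2026). They derive minimax estimation risks under worst-case and average-case stability and separate the two notions in nonparametric regression. Like them, we couple samples from different distributions and count the changed observations. Their main stability conditions hold for every data set, while ours hold only in distribution. Moreover, an estimation bound does not bound the power of a test, because a poor estimate can be an excellent distinguisher. Liu and Ye (2024) find a cost linear in the inverse replicability parameter for uniformity testing, which parallels our effective sample size $\gamma n$.

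**Cross-validation.** Central limit theorems under stability are due to Bayle, Bayle, Janson and Mackey (2020) and Austern and Zhou (2025); see also Lei (2025). Bayle, Janson and Mackey (2026) show that the required stability can fail in model comparison. Fava (2026) obtains normality with a corrected variance under a locality condition. These papers concern validity, while our question is power.

**Minimax testing.** The rates in the last row are familiar. They occur in exact testing (Ingster, 1993) and, up to logarithms, in $L_1$-norm estimation (Lepski, Nemirovski and Spokoiny, 1999). Canonne et al. (2022) and Kania et al. (2025) study intermediate tolerances. Gerber, Han and Polyanskiy (2023) show that split classifier tests can be minimax optimal. We use that row only as a benchmark.

## 2 Setting and Test Procedures

### 2.1 The model

Fix $M\ge2$ labels $0,\dots,M-1$, a dimension $d$, and constants $s,L,\lambda>0$. Let $X$ be uniform on $[0,1]^d$, and let $\hat\eta$ be any measurable classifier with $\hat\eta_y\ge\lambda$ for all $y$. The model $\mathcal H$ contains every conditional law $\eta$ whose error $f=\eta-\hat\eta$ satisfies
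$$\|f_y\|_{C^s}\le L,\qquad \|f_y\|_\infty\le\lambda/2\qquad\text{for all }y .$$
The $C^s$ norm bounds the derivatives up to order $\ell=\lceil s\rceil-1$ and the $(s-\ell)$-Hölder constants of those of order $\ell$.

To allow randomized scores, we append independent uniform variables $U=(U_0,\dots,U_{M-1})$ to the features. This does not change the separation, and our lower bounds also cover procedures that ignore $U$. An augmented observation is $(X,U,Y,Y')$, where $Y\sim\eta(X)$ and $Y'\sim\hat\eta(X)$ are conditionally independent. Let $P$ and $Q$ be the laws of $(X,U,Y)$ and $(X,U,Y')$. Then
$$h:=\frac{dP}{dQ}-1=\frac{f_y(x)}{\hat\eta_y(x)},\qquad |h|\le\frac12 .$$
Inner products and norms of functions of $z=(x,u,y)$ are taken under $Q$, and $\|\cdot\|$ is the $L_2$ norm.

### 2.2 Neyman–Pearson separation

For a score $g$ with a continuous law, let $F_g^P$ and $F_g^Q$ be its distribution functions. Define $\mathrm{AUC}(g)=\mathbb E_P[1-F_g^Q(g)]$ and the centered rank $r_g=\frac12-F_g^Q(g)$. With $Z,\tilde Z$ independent draws from $Q$,
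$$\mathrm{AUC}(g)-\tfrac12=\langle r_g,h\rangle=\tfrac14\mathbb E\big[(h(Z)-h(\tilde Z))\operatorname{sign}(g(\tilde Z)-g(Z))\big].\tag{1}$$
The separation is the supremum of this quantity over $g$:
$$\rho(\eta)=\tfrac14\mathbb E|h(Z)-h(\tilde Z)|\le\tfrac12\|h\|_1 .\tag{2}$$

### 2.3 The tests and the stability conditions

A distinguisher procedure maps a sample $\mathcal D$ of $m$ augmented observations, symmetrically, to a score $g_{\mathcal D}$ with values in $[0,1]$. Write
$$r_{\mathcal D}=r_{g_{\mathcal D}},\qquad \phi_{\mathcal D}=\tfrac12+r_{\mathcal D},\qquad \psi_{\mathcal D}=F^P_{g_{\mathcal D}}(g_{\mathcal D}),$$
and let $\bar\phi,\bar\psi$ be the expectations of $\phi_{\mathcal D},\psi_{\mathcal D}$ over $\mathcal D$.

Fix $\alpha\in(0,1/2)$ and $K\ge2$ equal folds $\mathcal I_k$, so that $m=n(1-1/K)$. Let $g_k$ be trained outside fold $k$, and set
$$T=\frac1K\sum_{k=1}^K\frac1{|\mathcal I_k|^2}\sum_{i,j\in\mathcal I_k}\mathbf 1\{g_k(X_i,U_i,Y_i)<g_k(X_j,U_j,Y_j')\}.$$
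The cross-fit test rejects when $\sqrt n(T-\frac12-\delta)>z_{1-\alpha}\hat\sigma$. Here $\hat\sigma^2$ averages the within-fold sample variances of $\phi(X_i,U_i,Y_i)+\psi(X_i,U_i,Y_i')$, with $F^P$ and $F^Q$ replaced by within-fold empirical distribution functions. The sample-split test trains on $m=n/2$ points and applies the same rule to the other half, with $\sqrt{n/2}$ in place of $\sqrt n$. These are Algorithms 2 and 1 of Chen and Lei.

Let $\nabla$ denote the change caused by replacing the first training observation with an independent copy. Below, $Z$ is an independent evaluation point. Fix $B\ge3/2$, $0<c_0\le2^{-15}\lambda$ and $\beta>0$.

**Assumption 1 (non-degeneracy).** For every $\mathcal D$, the score $g_{\mathcal D}$ has density at most $B$ under both $P$ and $Q$. Also,
$$\sigma^2:=\operatorname{Var}\big(\bar\phi(X,U,Y)+\bar\psi(X,U,Y')\big)>c_0 .$$

**Assumption 2 (sub-Weibull stability).** With $\kappa=m^{-1/2}(\log m)^{-\beta}$, for both $Z\sim P$ and $Z\sim Q$,
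$$\mathbb P(|\nabla g(Z)|\ge t)\le2\exp\{-(t/\kappa)^{1/\beta}\},\qquad t\ge0 .$$

**Assumption 3 (mean-square stability).** For both $Z\sim P$ and $Z\sim Q$, we have $m\,\mathbb E|\nabla g(Z)|^2\le\gamma^2$.

Assumptions 1 and 2 together are Chen and Lei's cross-fit assumption. Assumption 2 implies Assumption 3 with $\gamma=C(\log m)^{-\beta}$. Throughout, $c$, $C$ and implicit constants depend only on the fixed parameters.

## 3 Theoretical Analysis

Let $\delta=\delta_n$ be any sequence in $[0,\delta_0]$, where $\delta_0>0$ is a constant depending on $s,d,L,\lambda$. Put $\bar\delta=\delta+n^{-1/2}$. The *worst-case power at gap* $\Delta_n$ is the infimum of the rejection probability over $\{\eta\in\mathcal H:\rho(\eta)\ge\delta+\Delta_n\}$, taken to be one if this set is empty.

**Definition.** A sequence $\Delta^*$ is the *detection rate* under given assumptions if both of the following hold.

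1. If $\Delta_n/\Delta^*\to0$, every sequence of procedures satisfying the assumptions at all $\eta\in\mathcal H$ has worst-case power at most $\alpha+o(1)$.
2. Some sequence of procedures satisfies the assumptions at all $\eta\in\mathcal H$ for large $n$, and has worst-case power tending to one whenever $\Delta_n/\Delta^*\to\infty$.

**Theorem 1.** Under Assumptions 1 and 2, for every $\beta>0$, the detection rate of the cross-fit test is
$$\Delta_{\rm sw}=\min\Big\{\Big(\frac{\bar\delta}{\sqrt n}\Big)^{\frac s{2s+d}},\ n^{-\frac s{2s+2d}}\Big\}.$$

**Theorem 2.** Let $n^{-1/2}\le\gamma\to0$. Under Assumptions 1 and 3, the detection rate of the cross-fit test is
$$\Delta_{\rm ms}(\gamma)=\min\Big\{\Big(\frac{\bar\delta}{\gamma\sqrt n}\Big)^{\frac{2s}{4s+d}}\vee\Big(\frac{\bar\delta}{n}\Big)^{\frac s{2s+d}},\ (\gamma^2n)^{-\frac s{2s+d}}\Big\}.$$
Moreover, there is a sample-split test of level $\alpha+o(1)$ on $\mathcal H$ whose worst-case power tends to one whenever $\Delta_n/\Delta_{\rm ms}(1)\to\infty$.

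Comparing the entries of the two minima gives $\Delta_{\rm ms}(1)\lesssim n^{-c}\Delta_{\rm sw}$, uniformly in $\delta$. Theorem 2 also covers the $O(1/n)$ stability typical of parametric fits, which corresponds to $\gamma\asymp n^{-1/2}$. At a fixed positive tolerance, such procedures cannot uniformly detect any vanishing gap.

The next result places no uniform requirement on the procedure.

**Theorem 3.** Let $\delta=0$ and $\Delta_n=o(n^{-s/(2s+d)})$. There are priors $\pi_n$ on $\{\eta\in\mathcal H:\rho(\eta)\ge\Delta_n\}$ such that, for every sequence of procedures and every $\alpha'>\alpha$,
$$\pi_n\big\{\eta:\ \text{Assumptions 1 and 2 hold at }\eta,\text{ and the cross-fit power at }\eta\text{ is at least }\alpha'\big\}\to0 .$$

We now state the main ingredients. All proofs are in Appendix A.

### 3.1 Asymptotic Normality

We first reduce the power of the test to the AUC of the fitted scores. This is the usual cross-validation argument, combined with a transfer of stability from scores to ranks.

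**Proposition 1.** Along any sequence of distributions and procedures satisfying Assumptions 1 and 3 with $\gamma\to0$,
$$\frac{\sqrt n}{\hat\sigma}\Big(T-\frac1K\sum_k\mathrm{AUC}(g_k)\Big)\xrightarrow{d}N(0,1).$$

Since $\mathrm{AUC}(g_k)\le\frac12+\rho$, the cross-fit tests in Theorems 1 and 2 are asymptotically valid.

### 3.2 Power and Collisions

Fix a nonzero smooth bump $b$ with $0\le b\le1$, supported inside $(0,1)^d$. For small $\varepsilon>0$, divide the half-cube $\{x_1>1/2\}$ into $J\asymp\varepsilon^{-d/s}$ congruent cubes $C_j$. Let $b_j$ be the copy of $b$ rescaled to $C_j$, with the same height. Let $f^\circ$ be a multiple of a fixed smooth bump supported in $\{x_1<1/2\}$. Define $\eta_\theta$ through its error
$$f_0=-f_1=f^\circ+\varepsilon\sum_{j=1}^J\theta_jb_j,\qquad f_y=0\quad(y\ge2),\tag{3}$$
where $\theta$ is uniform on $[-1,1]^J$. Write $h=h^\circ+h_\theta$ accordingly, with $h_\theta=\sum_j\theta_jh_j$.

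The second term of $f_0$ has $C^s$ norm at most $C\varepsilon J^{s/d}$. We choose the constant in $J$ so that this is at most $L/2$. Let $\rho^\circ$ be the separation produced by $f^\circ$ alone. By the homogeneity of (2), there is $\delta_0>0$ such that every $\rho^\circ\in[0,\delta_0]$ can be obtained with $\|f^\circ\|_{C^s}\le L/2$ and $\|f^\circ\|_\infty\le\lambda/2$. Then every $\eta_\theta$ belongs to $\mathcal H$.

Let $\bar{\mathbb E}$ and $\bar{\mathbb P}$ refer jointly to $\theta$, the data, and an independent point $Z\sim Q$. Put $r^\circ=\bar{\mathbb E}\,r_{\mathcal D}$. A *collision* $\mathcal C$ is the event that $X_1$ and the feature of $Z$ lie in the same cube $C_j$. Its probability is at most $1/J$.

**Proposition 2.** If $m\,\bar{\mathbb E}\|\nabla r\|^2\le\Gamma^2$ and $\Gamma\gtrsim m^{-1/2}$, then
$$\bar{\mathbb E}\,|\langle r_{\mathcal D}-r^\circ,h_\theta\rangle|\lesssim m\varepsilon^2\,\bar{\mathbb E}\big[|\nabla r(Z)|\mathbf 1_{\mathcal C}\big]+\Gamma\Big(\frac{\varepsilon}{\sqrt J}+\frac{\varepsilon^2\sqrt m}{J}\Big).\tag{4}$$

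The first term says that the AUC gained by learning is controlled by the sensitivity at collisions. The absolute value on the left is needed, because a small mean AUC would not rule out high power. Correlating an output with a random parameter is also the idea behind fingerprinting lower bounds in privacy (Bun, Ullman and Vadhan, 2014).

### 3.3 Stability at a Single Distribution

For Theorem 3, we show that sub-Weibull stability on a set of positive prior mass implies comparable stability under the whole mixture. The tool is a reverse hypercontractive inequality in the tradition of Borell (1982) and Mossel, Oleszkiewicz and Sen (2013). Liu, van Handel and Verdú (2020) use such inequalities for information-theoretic converses. We prove the version we need.

**Proposition 3.** Let $(\theta_j,O_j)$, $j\le J$, be independent pairs with each $O_j$ finitely valued. Suppose the conditional laws of $O_j$ given $\theta_j=t$ satisfy $\chi^2(P_{j,t}\|P_{j,t'})\le1/4$ for all $j,t,t'$. Then, for all sets $E$ and $G$ with $\mathbb P(\theta\in G)>0$,
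$$\mathbb P(O\in E)\le\frac{\mathbb P(\theta\in G,\,O\in E)^{1/2}}{\mathbb P(\theta\in G)} .$$

### 3.4 Distinguishers Attaining the Rates

Write either rate as $\Delta^*=\min\{\Delta_{\rm I},\Delta_{\rm II}\}$, in the order displayed. For the upper bounds, divide all of $[0,1]^d$ into $J=\lceil(\Delta^*)^{-1/s}\rceil^d$ congruent cubes $C_j$. In both partitions we write $\mu=m/J$.

**Small tolerance ($\Delta_{\rm I}\le\Delta_{\rm II}$).** Let $e_{j1},\dots,e_{jq}$ be the monomials of degree at most $\ell$ in coordinates that identify $C_j$ with $[0,1]^d$. Form the vote counts
$$S_{jly}=\sum_{i:X_i\in C_j}\operatorname{sign}\big(e_{jl}(X_i)(\mathbf 1\{Y_i=y\}-\mathbf 1\{Y_i'=y\})+1-2U_{i0}\big).$$
For a level $A\ge2\vee4\sqrt\mu$, let $\chi(S)$ be $S/A$ clipped to $[-1,1]$. For $|t|\le1/2$, let $H_t(v)=v-tv(1-v)$, which is a distribution function on $[0,1]$. Define
$$t(x,y)=-\frac1{2q}\sum_{l=1}^qe_{jl}(x)\chi(S_{jly})\quad(x\in C_j),\qquad g_{\mathcal D}(x,u,y)=H^{-1}_{t(x,y)}(u_y).\tag{5}$$
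The last transformation makes the AUC exactly linear in $t$.

**Large tolerance ($\Delta_{\rm I}>\Delta_{\rm II}$).** Let $\Pi$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $\ell$, and put
$$\hat f_y(x)=\frac1m\sum_i\Pi(x,X_i)(\mathbf 1\{Y_i=y\}-\mathbf 1\{Y_i'=y\}).$$
For a noise level $a>0$, define
$$v(x,u,y)=a\big(u_y-\tfrac12\big)-\frac{\hat f_y(x)}{\hat\eta_y(x)},\qquad g_{\mathcal D}=F_v^Q(v).\tag{6}$$

The choices of $A$ and $a$ are given in Appendix A.5. Construction (5) only samples from $\hat\eta$, while (6) also evaluates it.

## 4 Discussion

In this model, no choice of distinguisher lets cross-fitting match sample splitting while keeping Chen and Lei's assumption. Mean-square stability with slowly vanishing $\gamma$ removes the polynomial loss. This does not conflict with their simulations, which compare the two tests for a given learner in a logistic model.

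Our lower bounds concern procedures that are stable at the alternatives. Chen and Lei's power corollary assumes this, and their lower confidence bound for $\rho$ needs it. A procedure tailored to one tolerance and stable only under that null is not covered. The lower bounds also use the variance condition in Assumption 1. We leave open whether Theorem 3 has an analogue at the rate $n^{-s/(2s+2d)}$ for fixed $\delta>0$, and what stability costs in sparse linear models, where the errors are not spatially localized.

## Appendix A. Proofs

### A.1 Cross-fit Asymptotics

The following lemma is a one-dimensional relative of Loeper's (2006) transport inequality.

**Lemma 1.** Suppose $g,\tilde g$ have densities at most $B$ under each of two probability measures $\nu,\nu'$. Let $F,\tilde F$ be their distribution functions under $\nu$. Then
$$\|F(g)-\tilde F(\tilde g)\|_{L_2(\nu')}\le B\|g-\tilde g\|_{L_2(\nu')}+2B\|g-\tilde g\|_{L_2(\nu)}.\tag{7}$$
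Also, pointwise and for every $\tau>0$,
$$|F(g)-\tilde F(\tilde g)|\le2B\tau+\nu(|g-\tilde g|>\tau)+\mathbf 1\{|g-\tilde g|>\tau\}.\tag{8}$$

*Proof.* Let $E_t=\{g\wedge\tilde g\le t<g\vee\tilde g\}$ and $p(t)=\nu(E_t)$, so that $p(t)\ge|F(t)-\tilde F(t)|$. The density bound gives
$$\int_{E_t}|g-\tilde g|\,d\nu\ge\int_{E_t}|g-t|\,d\nu\ge\int_0^\infty(p(t)-2Bv)_+\,dv=\frac{p(t)^2}{4B}.$$
Integrating over $t$ gives $\int p^2\le4B\|g-\tilde g\|^2_{L_2(\nu)}$. Now $|F(g)-\tilde F(\tilde g)|\le B|g-\tilde g|+p(\tilde g)$ and $\int p(\tilde g)^2d\nu'\le B\int p^2$, which proves (7). For (8), use that $F$ is $B$-Lipschitz and that $\|F-\tilde F\|_\infty\le B\tau+\nu(|g-\tilde g|>\tau)$. ∎

*Proof of Proposition 1.* Let $\zeta_{\mathcal D}=\phi_{\mathcal D}(X,U,Y)+\psi_{\mathcal D}(X,U,Y')-2\mathrm{AUC}(g_{\mathcal D})$, and let $\bar\zeta$ be its expectation over $\mathcal D$. By (7) and the Efron–Stein inequality,
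$$\mathbb E\|\phi_{\mathcal D}-\bar\phi\|^2_{L_2(P)}+\mathbb E\|\psi_{\mathcal D}-\bar\psi\|^2_{L_2(Q)}\le C\gamma^2.\tag{9}$$
Hence $\mathbb E(\zeta_{\mathcal D}-\bar\zeta)^2\le C\gamma^2$.

Given its training sample, the statistic of fold $k$ is a V-statistic with a bounded kernel in i.i.d. augmented observations. By Hoeffding's decomposition, it equals $\mathrm{AUC}(g_k)$ plus the fold average of $\zeta_{\mathcal D}$, up to $O(1/n)$ in $L_2$. Replacing $\zeta_{\mathcal D}$ by $\bar\zeta$ costs $O(\gamma/\sqrt n)$ in $L_2$, because the differences are conditionally independent and centered. Summing over the $K$ folds leaves an i.i.d. average of the bounded variable $\bar\zeta$, whose variance is $\sigma^2>c_0$. Lindeberg's theorem applies.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution functions in $\hat\sigma^2$ have uniform error $O_p(n^{-1/2})$. Each within-fold variance is therefore $\mathbb E[\zeta_{\mathcal D}^2\mid\mathcal D]+o_p(1)=\sigma^2+o_p(1)$. ∎

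For any procedure with continuous scores, the same decomposition gives $T-K^{-1}\sum_k\mathrm{AUC}(g_k)=O_p(n^{-1/2})$. Also, $\hat\sigma$ is bounded. So either test has power tending to one if
$$\sqrt n\big(\mathrm{AUC}(g_{\mathcal D})-\tfrac12-\delta\big)\xrightarrow{p}\infty.\tag{10}$$

### A.2 The Collision Bound

We use the Chernoff bound $\mathbb P(N\ge R)\le2^{-R}$, valid for a binomial variable $N$ and $R\ge6\,\mathbb EN$.

*Proof of Proposition 2.*

**Step 1: coupling.** Generate $Y_i$ by applying the quantile function of $\eta_\theta(X_i)$ to an independent uniform variable $V_i$. Then $\mathcal D$ is a function of the independent variables $\theta_1,\dots,\theta_J$ and $\omega_i=(X_i,U_i,Y_i',V_i)$, $i\le m$.

Move $\theta_k$ from $-1$ to $1$, holding everything else fixed. Only labels in $C_k$ can change. Each changes at most once, from 1 to 0, and the switching times are almost surely distinct. Given everything except $V_i$, the switching time of label $i$ has sub-probability density $\varepsilon b_k(X_i)$ on $(-1,1)$.

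Let $\partial_ir$ be $r_{\mathcal D}$ with $Y_i$ set to 0, minus $r_{\mathcal D}$ with $Y_i$ set to 1. For fixed $\theta$, this does not involve $V_i$. Let $\mathcal J_k$ be the list of jumps of $r_{\mathcal D}$ along the path. Integrating over the switching times, as in Russo's formula, gives for every nonnegative functional $\Phi$
$$\mathbb E\sum_{w\in\mathcal J_k}\Phi(w)=2m\varepsilon\,\bar{\mathbb E}\big[b_k(X_1)\Phi(\partial_1r)\big].\tag{11}$$

Each of the two terms of $\partial_1r$ can be compared with the fit in which observation 1 is replaced. Labels 0 and 1 both have conditional probability at least $\lambda/2$. Thus, for $p\in\{1,2\}$ and any nonnegative $\Psi=\Psi(X_1,Z)$,
$$\bar{\mathbb E}\big[\Psi|\partial_1r(Z)|^p\big]\le\frac{2^p}{\lambda}\,\bar{\mathbb E}\big[\Psi|\nabla r(Z)|^p\big].\tag{12}$$

**Step 2: oscillation.** Let $\Omega_k\le1$ be the $L_2(Q)$ diameter of the path of $r_{\mathcal D}$. The number $N$ of switches is binomial with mean at most $\varepsilon\mu$. With $R=6\varepsilon\mu+1/\varepsilon$, the Cauchy–Schwarz inequality gives
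$$\Omega_k^2\le R\sum_{w\in\mathcal J_k}\|w\|^2+\mathbf 1\{N>R\}.$$
Since $\sum_kb_k\le1$, equations (11) and (12) give $\sum_k\mathbb E\Omega_k^2\lesssim R\varepsilon\Gamma^2+J2^{-R}$.

Because $R\ge\varepsilon^{-1}\vee\sqrt\mu$, both $J$ and $m=J\mu$ are bounded by a fixed polynomial in $R$. Hence $J2^{-R}\lesssim1/m\lesssim\Gamma^2$. The Efron–Stein inequality in the variables $(\theta,\omega)$ now yields
$$\sum_k\mathbb E\Omega_k^2+\bar{\mathbb E}\|r_{\mathcal D}-r^\circ\|^2\lesssim\Gamma^2(1+\varepsilon^2\mu).\tag{13}$$

**Step 3: decomposition.** Condition on $\omega$ and on the magnitudes $|\theta_j|$. The signs $\xi_j$ of the $\theta_j$ are independent and uniform. For a function of the signs, let $E_j$ be its average over $\xi_j$. Let $D_j$ be half its value at $\xi_j=1$ minus half its value at $\xi_j=-1$. With $a_j=|\theta_j|\langle r_{\mathcal D}-r^\circ,h_j\rangle$,
$$\langle r_{\mathcal D}-r^\circ,h_\theta\rangle=\sum_j\xi_ja_j=\sum_jD_ja_j+\sum_j\xi_jE_ja_j .$$

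For the first sum, note that $|D_ja_j|\le\frac12\sum_{w\in\mathcal J_j}\langle|w|,|h_j|\rangle$ and $|h_j|\le(\varepsilon/\lambda)\mathbf 1_{C_j}$. By (11) and (12),
$$\sum_j\mathbb E|D_ja_j|\lesssim m\varepsilon^2\,\bar{\mathbb E}\big[|\nabla r(Z)|\mathbf 1_{\mathcal C}\big].$$

For the second sum, when $j\ne k$,
$$\mathbb E[\xi_j\xi_k\,E_ja_j\,E_ka_k]=\mathbb E[(D_kE_ja_j)(D_jE_ka_k)].$$
This is the discrete Skorokhod isometry (see Privault, 2008). Since $E_j$ is an $L_2$ contraction that commutes with $D_k$,
$$\mathbb E\Big(\sum_j\xi_jE_ja_j\Big)^2\le\sum_j\mathbb Ea_j^2+\sum_{j,k}\mathbb E(D_ka_j)^2 .$$
The $h_j$ have disjoint supports, so $\sum_j\langle w,h_j\rangle^2\lesssim(\varepsilon^2/J)\|w\|^2$ for every $w$. By (13), the right side is at most $C(\varepsilon^2/J)\Gamma^2(1+\varepsilon^2\mu)$. Taking square roots proves (4). ∎

### A.3 Lower Bounds

*Proof of the lower bounds in Theorems 1 and 2.* Define, respectively,
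$$\Lambda(\varepsilon)=\sqrt n\,\varepsilon^{2+d/s},\qquad \Lambda(\varepsilon)=\min\{\gamma\sqrt n\,\varepsilon^{2+d/(2s)},\ n\varepsilon^{2+d/s}\}.$$
In both cases, direct substitution shows that
$$\Lambda(\Delta_{\rm I})=\bar\delta,\qquad\Lambda(\Delta_{\rm II})\le\Delta_{\rm II},\qquad\Lambda(t\varepsilon)\le t^2\Lambda(\varepsilon)\quad(0<t\le1).\tag{14}$$

Increasing $\Delta_n$ only strengthens the claim, so assume $\Delta^*/\log n\le\Delta_n=o(\Delta^*)$. In Theorem 1 this ensures $J\le m$ for large $n$. Use the prior (3) with
$$\varepsilon=\frac{64\Delta_n}{\int b},\qquad\rho^\circ=(\delta-\Delta_n)_+,$$
and put $w_n=(\delta\wedge\Delta_n)+n^{-1/2}$. By (14), $\Lambda(\varepsilon)=o(\bar\delta\wedge\varepsilon)=o(w_n)$.

**Step 1: separation.** Split the expectation in (2) according to the half-cubes containing the two points. Pairs in the left half contribute the same as for $h^\circ$. Since $\mathbb E_Q[h_\theta\mid X]=0$, Jensen's inequality shows that mixed pairs contribute at least as much as for $h^\circ$. It also shows that pairs in the right half contribute at least $\|h_\theta\|_1/2$. Therefore
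$$\rho(\eta_\theta)\ge\rho^\circ+\frac{\|h_\theta\|_1}8=\rho^\circ+\frac{8\Delta_n}J\sum_j|\theta_j| .$$
This is at least $\delta+\Delta_n$ on the set $\Theta=\{J^{-1}\sum_j|\theta_j|\ge1/4\}$, whose prior probability tends to one.

**Step 2: the gain from learning.** By (7), Proposition 2 applies with $\Gamma=3B\gamma$, where $\gamma=C(\log m)^{-\beta}$ under Assumption 2. Under Assumption 3, the Cauchy–Schwarz inequality and $|\nabla r|\le1$ give
$$\bar{\mathbb E}\big[|\nabla r(Z)|\mathbf 1_{\mathcal C}\big]\le\min\Big\{\frac{\Gamma}{\sqrt{mJ}},\frac1J\Big\}.$$
Under Assumption 2, apply (8) with $\tau=4^\beta m^{-1/2}$. Since $\bar{\mathbb P}(|\nabla g(Z)|>\tau)\le2m^{-4}$,
$$\bar{\mathbb E}\big[|\nabla r(Z)|\mathbf 1_{\mathcal C}\big]\le\frac{2B\tau}J+2\,\bar{\mathbb P}(|\nabla g(Z)|>\tau)\lesssim\frac1{J\sqrt m}.\tag{15}$$
In each case, the first term of (4) is $O(\Lambda(\varepsilon))$. Also $\Gamma\varepsilon^2\sqrt m/J\lesssim\Lambda(\varepsilon)$, and hence $\Gamma^2\varepsilon^2/J\lesssim\Lambda(\varepsilon)n^{-1/2}=o(w_n^2)$. Thus
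$$\bar{\mathbb E}|\langle r_{\mathcal D}-r^\circ,h_\theta\rangle|=o(w_n).\tag{16}$$

**Step 3: choice of the alternative.** By symmetry, $\langle r^\circ,h_\theta\rangle\le0$ with prior probability at least $1/2$. So some $\theta\in\Theta$ satisfies both this inequality and $\mathbb E_\theta|\langle r_{\mathcal D}-r^\circ,h_\theta\rangle|=o(w_n)$.

By (1) and (2), $\langle r_{\mathcal D},h^\circ\rangle\le\rho^\circ$ for every $\mathcal D$. At the chosen $\theta$, each fold therefore satisfies
$$\mathrm{AUC}(g_k)-\tfrac12-\delta\le-(\delta\wedge\Delta_n)+o_p(w_n)\le o_p(n^{-1/2}).$$
By Proposition 1 and $\hat\sigma^2=\sigma^2+o_p(1)$, the rejection probability is at most $\alpha+o(1)$. ∎

### A.4 Stability at a Single Distribution

*Proof of Proposition 3.* For positive $F$, write $\mathsf TF=\mathbb E[F(\theta)\mid O]$ and $\|F\|_p=(\mathbb EF^p)^{1/p}$. We claim that
$$\|\mathsf TF\|_{-1}\ge\|F\|_{1/2}.\tag{17}$$

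First let $J=1$ and normalize so that $\mathbb EF=1$. Let $\pi$ be the law of $\theta$, and write $P_\nu$ for the law of $O$ under a prior $\nu$. Decompose $\pi-F\pi=v(\pi_+-\pi_-)$, where $\pi_\pm$ are probability measures and $v$ is the total variation distance. Joint convexity gives $\chi^2(P_{\pi_\pm}\|P_{F\pi})\le1/4$. The triangle inequality in $L_2(P_{F\pi})$ then gives $\chi^2(P_\pi\|P_{F\pi})\le v^2$. By Le Cam's inequality $v^2\le1-(\mathbb E\sqrt F)^2$,
$$\mathbb E\frac1{\mathsf TF}=1+\chi^2(P_\pi\|P_{F\pi})\le2-(\mathbb E\sqrt F)^2\le(\mathbb E\sqrt F)^{-2}.$$

For general $J$, factor $\mathsf T=\mathsf T_1\mathsf T'$, where $\mathsf T'$ acts on the remaining coordinates, whose observations are $O'$. Then
$$\|\mathsf TF\|_{-1}\ge\big\|\,\|\mathsf T'F\|_{1/2;\theta_1}\big\|_{-1;O'}\ge\big\|\,\|\mathsf T'F\|_{-1;O'}\big\|_{1/2;\theta_1}\ge\|F\|_{1/2}.$$
The three steps use the case $J=1$, the concavity of $\|\cdot\|_{-2}$ applied to $\sqrt{\mathsf T'F}$, and induction. This proves (17).

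Letting $F$ decrease to $\mathbf 1_G$ gives $\mathbb E[1/\mathbb P(G\mid O)]\le\mathbb P(G)^{-2}$. The result follows from
$$\mathbb P(O\in E)^2\le\mathbb E\big[\mathbf 1_E(O)\,\mathbb P(G\mid O)\big]\;\mathbb E\big[1/\mathbb P(G\mid O)\big].\qquad∎$$

*Proof of Theorem 3.* Use the prior of Appendix A.3 with $\delta=0$, and let $\pi_n$ be that prior conditioned on $\Theta$. Since $\Theta$ has probability tending to one, it suffices to work with the unconditioned prior. Note that $\varepsilon^2\mu\asymp n\varepsilon^{2+d/s}\to0$.

Let $G$ be the set of $\theta$ described in the theorem. Suppose its prior mass is at least $p>0$ along a subsequence. Then $G$ is nonempty, so the density bound under $Q$ holds for every training set. That bound does not depend on $\theta$.

Consider the $m+1$ observations that define $\nabla g$, together with $Z\sim Q$. Condition on all these data except the labels $Y_i$ in the right half-cube. The conditioning variables are independent of $\theta$. Let $O_j$ consist of the $N_j$ labels in $C_j$. The pairs $(\theta_j,O_j)$ are conditionally independent.

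Between any two values of $\theta_j$, one label has $\chi^2$ divergence at most $16\varepsilon^2/\lambda$. So $O_j$ has divergence at most $\exp(16\varepsilon^2N_j/\lambda)-1$, which is below $1/4$ when $N_j\le\lambda/(80\varepsilon^2)$. For large $n$, the Chernoff bound shows that this holds for all $j$ with probability at least $1-m^{-2}$.

On that event, apply Proposition 3 conditionally to $E=\{|\nabla g(Z)|\ge t\}$. Jensen's inequality and Assumption 2 on $G$ give
$$\bar{\mathbb P}(|\nabla g(Z)|\ge t)\le m^{-2}+\sqrt{2/p}\,\exp\{-\tfrac12(t/\kappa)^{1/\beta}\}.$$
Since $|\nabla g|\le1$, it follows that $m\bar{\mathbb E}\|\nabla g\|^2=O((\log m)^{-2\beta})$. The probability in (15) is now $O(m^{-2})$, so (15) still holds.

These are the only stability bounds used in Step 2 of Appendix A.3. Hence (16) holds with $w_n=n^{-1/2}$. In addition, $\bar{\mathbb E}\langle r^\circ,h_\theta\rangle^2\lesssim\varepsilon^2/J=o(1/n)$. Therefore $\bar{\mathbb E}|\mathrm{AUC}(g_{\mathcal D})-\frac12|=o(n^{-1/2})$.

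Some $\theta\in G$ then has $\mathbb E_\theta|\mathrm{AUC}(g_{\mathcal D})-\frac12|=o(n^{-1/2})$. By Proposition 1, the power at this $\theta$ tends to $\alpha<\alpha'$, contradicting the definition of $G$. ∎

### A.5 Upper Bounds

Call the cubes containing the removed and inserted training features *affected*. The evaluation point falls in an affected cube with probability at most $2/J$. So Assumption 2 holds if
$$|\nabla g|\le\kappa(\log J)^\beta\ \text{ everywhere},\qquad|\nabla g|\le\kappa(\log2)^\beta\ \text{ off the affected cubes}.\tag{18}$$
Indeed, the required tail bound is at least one for $t\le\kappa(\log2)^\beta$, and at least $2/J$ for $t\le\kappa(\log J)^\beta$. In Theorem 1 we have $n^c\le J\le m$ for large $n$, so $\kappa(\log J)^\beta\asymp m^{-1/2}$.

For the sample-split test, use the choices for Theorem 2 with $\gamma=1$. In the power calculations, fix any sequence $\eta\in\mathcal H$ with $\rho(\eta)\ge\delta+\Delta_n$, where $\Delta_n/\Delta^*\to\infty$.

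*Proof for small tolerance.* Use (5) with
$$A=4\sqrt m\Big(\frac{\log m}{\log J}\Big)^\beta\ \text{ for Theorem 1},\qquad A=2\vee\frac{4\sqrt\mu}\gamma\ \text{ for Theorem 2}.$$
In both cases, (14) gives $\mu(\Delta^*)^2/A\asymp\Lambda(\Delta^*)=\bar\delta\le\Delta^*$.

**Step 1: the assumptions.** Since $H_t$ is affine in $t$, the score has distribution function $H_{\mathbb E_Pt}$ under $P$ and $H_{\mathbb E_Qt}$ under $Q$. Both densities lie in $[1/2,3/2]$.

We have $|\partial_tH_t^{-1}|\le1/2$. Hence $|\nabla g|\le1/(2A)$ on the affected cubes, and $\nabla g=0$ elsewhere. The first choice of $A$ gives (18). The second gives $m\mathbb E|\nabla g|^2\le\mu/(2A^2)\le\gamma^2$.

Both $\psi_{\mathcal D}$ and $\bar\psi$ increase in $u_y$ with slope at least $1/3$. Both $\phi_{\mathcal D}(X,U,Y)$ and $\bar\phi(X,U,Y)$ depend on $U$ only through $U_Y$. The event $Y\ne Y'$ has probability at least $\lambda$. Taking the variance over $U_{Y'}$ on this event gives $\sigma^2\ge\lambda/108$. The same bound holds for the variance conditional on any training set.

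**Step 2: mean of the AUC.** Direct integration gives $\int H_t\,dH_{t'}=\frac12+(t'-t)/6$. With $c_{jly}=J\int_{C_j}e_{jl}f_y$, it follows that
$$\mathrm{AUC}(g_{\mathcal D})-\frac12=\frac1{12qJ}\sum_{j,l,y}c_{jly}\,\chi(S_{jly}).\tag{19}$$

Fix one coefficient and call it $\vartheta$. Its count $S$ is a sum of $m$ independent votes, equal to $\pm1$ with probabilities $(1\pm\vartheta)/(2J)$ and to zero otherwise. Thus $\mathbb E\chi(S)$ is odd in $\vartheta$. If $S'$ omits one vote, then
$$\frac{d}{d\vartheta}\mathbb E\chi(S)=\frac\mu2\,\mathbb E[\chi(S'+1)-\chi(S'-1)]\ge\frac\mu A\,\mathbb P(|S'|\le A/2).$$
When $\mu|\vartheta|\le A/4$, we have $\mathbb ES'^2\le\mu+\mu^2\vartheta^2\le A^2/8$, so the last probability is at least $1/2$. Hence, for all $\vartheta$,
$$\vartheta\,\mathbb E\chi(S)\ge|\vartheta|\min\Big\{\frac{\mu|\vartheta|}{2A},\frac18\Big\}.$$

Let $\bar c$ be the average of the $|c_{jly}|$. Taylor's theorem and the equivalence of norms on polynomials of degree at most $\ell$ give $\rho\le\frac12\sum_y\int|f_y|\lesssim\bar c+J^{-s/d}$. So $\bar c\gtrsim\Delta_n$. Coefficients of size at least $\bar c/2$ carry at least half of $\sum|c_{jly}|$. Therefore
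$$\mathbb E\,\mathrm{AUC}(g_{\mathcal D})-\frac12\gtrsim\min\Big\{\frac{\mu\bar c^2}{A},\ \bar c\Big\}\gtrsim\frac{\Delta_n}{\Delta^*}\,\bar\delta .$$

**Step 3: variance of the AUC.** Fix $l,y$ and drop these indices. The Efron–Stein inequality, in its leave-one-out form, gives
$$\operatorname{Var}\Big(\frac1J\sum_jc_j\chi(S_j)\Big)\le\frac m{J^3}\sum_j\frac{c_j^2}{A^2}\,\mathbb P(|S_j'|\le A+1).$$
If $\mu|c_j|\le8A$, the summand is at most $64/\mu^2$. Otherwise, $|\mathbb ES_j'|\ge\mu|c_j|/2$ and $A+1\le\mu|c_j|/4$. Chebyshev's inequality then bounds the probability by $16/(\mu c_j^2)$ and the summand by $1/\mu^2$.

The variance of (19) is therefore $O(1/n)$. Together with Step 2, this proves (10). ∎

*Proof for large tolerance.* Use (6) with
$$a=\frac{C_1J}{\sqrt m}\ \text{ for Theorem 1},\qquad a=\frac{C_1}\gamma\sqrt{\frac Jm}\ \text{ for Theorem 2},$$
where $C_1$ is a large constant. In both cases $\sqrt{J/m}\le a\asymp\Delta^*$. Write $\hat h(x,y)=\hat f_y(x)/\hat\eta_y(x)$.

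**Step 1: density and stability.** The score is uniform under $Q$, so its density under $P$ is at most $3/2$.

The kernel satisfies $|\Pi|\le CJ$ and vanishes unless its arguments share a cube. So $|\nabla\hat h|\le CJ/m$ on the affected cubes, and $\nabla\hat h=0$ elsewhere. The function $F_v^Q$ is $1/a$-Lipschitz, and a replacement changes it uniformly by at most $\|\nabla\hat h\|_1/a\le C/(ma)$.

Thus $|\nabla g|\le CJ/(ma)$ on the affected cubes and $|\nabla g|\le C/(ma)$ elsewhere. For large $C_1$ and $n$, the two choices of $a$ give (18) and Assumption 3, respectively.

**Step 2: non-degeneracy.** Define a seminorm by $V(\psi)^2=\mathbb E\operatorname{Var}(\psi(X,U,Y')\mid X,U)$. It satisfies $V(\psi)\le\|\psi\|$ and $\sigma\ge V(\bar\psi)$.

Fix $\mathcal D$ and write $\psi_{\mathcal D}=\Psi(v)$ with $\Psi$ nondecreasing. Since $\sum_y\hat f_y=0$, at each $x$ there are distinct labels with $\hat f_y\ge0\ge\hat f_{y'}$. With probability $1/4$, we have $U_y\le\frac12\le U_{y'}$. In that case $\Psi(0)$ lies between the smallest and largest values of $\psi_{\mathcal D}(X,U,\cdot)$.

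The variable $\psi_{\mathcal D}$ is uniform under $P$, so $Q(|\psi_{\mathcal D}-\Psi(0)|\le1/32)\le1/8$. With probability at least $1/8$, two values of $\psi_{\mathcal D}(X,U,\cdot)$ therefore differ by at least $1/32$. Every label has $\hat\eta$-probability at least $\lambda$, so
$$V(\psi_{\mathcal D})^2\ge\frac18\cdot\frac\lambda2\cdot\frac1{32^2}=2^{-14}\lambda .$$
This bounds the variance conditional on any training set. For cross-fitting, (9) gives $\sigma\ge2^{-7}\sqrt\lambda-C\gamma$, so $\sigma^2>c_0$ for large $n$.

**Step 3: power.** By (1) and (2), the nonnegative regret $\rho-\langle r_{\mathcal D},h\rangle$ equals half the expectation of $|h(Z)-h(\tilde Z)|$ over incorrectly ordered pairs. On such pairs, $|h(Z)-h(\tilde Z)|\le|(h+v)(Z)-(h+v)(\tilde Z)|$. The regret is therefore at most $\|h+v\|_1\le\|h-\hat h\|_1+a$.

Each $\hat f_y$ has bias $O(J^{-s/d})$ and variance $O(J/m)$, so the expected regret is $O(\Delta^*)$. Since $\Delta^*\ge n^{-1/2}$ and $\Delta_n/\Delta^*\to\infty$, Markov's inequality proves (10). ∎

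Finally, in both constructions the conditional variance is bounded below for every training set. Conditionally on that set, Hoeffding's decomposition, Lindeberg's theorem and the Dvoretzky–Kiefer–Wolfowitz inequality apply as in Appendix A.1, without any stability. So the sample-split test has level $\alpha+o(1)$. This completes the proofs of Theorems 1 and 2.
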